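# Jensen Classes without Hidden Convexity and a Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Guo and Li introduced Jensen classes in order to carry Jensen's inequality for pseudo-moments beyond convex polynomials. Every class in their paper nevertheless becomes convex after a substitution. We ask whether this is unavoidable and show that it is not. Each self-dual cone $\mathcal K\subset\mathbb R^n$ defines a full-dimensional Jensen class of quadratic polynomials, and the orthant gives the quadratics with essentially nonpositive coefficients. We prove that this class becomes convex under a $C^2$ change of variables if and only if $\mathcal K$ is symmetric, and that this happens exactly when its $\mathcal K$-valued Jensen map is unique. The proof rests on a Gleason-type theorem for arbitrary self-dual cones. If $\mathcal K$ is polyhedral and is not an orthant, no substitution works, even a discontinuous one with extra variables, and no affine connection makes the class geodesically convex. Jensen classes without hidden convexity exist already for quadratics in two variables.

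## 1. Introduction

A standard way to explain why a nonconvex problem has an exact convex relaxation is to find a substitution that makes its objective and constraints convex at the same time. This form of *hidden convexity* underlies geometric programming and the treatment of trust-region problems by Ben-Tal and Teboulle [3]. It is the first of the three mechanisms in Xia's survey [19], and it is a structural assumption in recent work on algorithms [7].

Guo, Guo and Li [11] proposed another explanation. A set $\mathfrak J$ of polynomials is a *Jensen class* if every normalized functional $L$ that is nonnegative on sums of squares (SOS) admits a point $\Phi(L)$ with
$$f(\Phi(L))\le L(f)\qquad\text{for all } f\in\mathfrak J .$$
Such classes have exact semidefinite programming (SDP) relaxations and satisfy SOS theorems of the alternative. The examples in [11] are the SOS-convex polynomials, the polynomials with essentially nonpositive coefficients (ENPC), and certain compositions and sums of these.

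All of these examples have hidden convexity. For instance, an ENPC polynomial of degree $m$ does not increase when each $x_i$ is replaced by $|x_i|$, and on the orthant it is convex in the variables $x_i^m$. This suggests a question: *is every Jensen class a class of convex functions in disguise, and if not, what decides whether it is?*

We study this question for a family that extends the quadratic ENPC class. For a self-dual cone $\mathcal K\subset\mathbb R^n$, let $\mathfrak J_{\mathcal K}$ consist of the polynomials $x^TAx-2b^Tx+c$ such that $A$ is symmetric, $b\in\mathcal K$, and
$$u^TAv\le 0\qquad\text{whenever } u,v\in\mathcal K \text{ and } u\perp v .$$
Such matrices are known as $Z$-transformations [10], and their negatives as cross-positive matrices [17]. For the orthant they are the symmetric $Z$-matrices. In that case exactness of the SDP relaxation was shown by Kim and Kojima [14], and a theorem of the alternative by Jeyakumar, Lee and Li [12]. Other sufficient conditions for exactness are surveyed in [13]. To our knowledge, the literature does not address whether a class with exact relaxations must admit a convexifying substitution.

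Our results are the following.

1. For every self-dual cone $\mathcal K$, the set $\mathfrak J_{\mathcal K}$ is a Jensen class (Theorem 3.1).
2. If $\mathcal K$ is polyhedral and is not an orthant, then $\mathfrak J_{\mathcal K}$ is convex under no substitution and geodesically convex for no affine connection (Theorem 4.1). Jensen classes with no convexifying substitution exist in every dimension $n\ge2$ (Corollary 4.1).
3. For an arbitrary self-dual cone, $\mathfrak J_{\mathcal K}$ is convex under a $C^2$ change of variables if and only if $\mathcal K$ is symmetric. Both conditions are equivalent to uniqueness of the $\mathcal K$-valued Jensen map (Theorem 5.1).

Within this family, then, the Jensen inequality needs only self-duality, while smooth hidden convexity needs a Euclidean Jordan algebra.

Section 2 fixes notation, and Section 3 defines convex models and proves the Jensen property. Sections 4 and 5 contain the nonexistence results and the characterization. Section 6 applies the new classes to optimization, and Section 7 concludes. The Gleason-type theorem is proved in the appendix.

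## 2. Notation and Preliminaries

We write $\mathbb S^n$ for the real symmetric matrices, with $\langle A,X\rangle=\operatorname{tr}(AX)$. As in [11], $\mathcal B[x]_m$ is the set of linear functionals $L$ on $\mathbb R[x]_m$ that are nonnegative on SOS polynomials and satisfy $L(1)=1$. Thus $L\in\mathcal B[x]_2$ if and only if $L(1)=1$ and $L(xx^T)\succeq L(x)L(x)^T$.

Given $\mathfrak J\subseteq\mathbb R[x]_m$, we call $u\in\mathbb R^n$ a *Jensen point* of $L$ if $f(u)\le L(f)$ for all $f\in\mathfrak J$. The set $\mathfrak J$ is a Jensen class if every $L\in\mathcal B[x]_m$ has a Jensen point. A *Jensen map* selects one such point for each $L$.

Throughout, $\mathcal K\subset\mathbb R^n$ is a *self-dual cone*:
$$\mathcal K=\{x\mid \langle b,x\rangle\ge0\text{ for all } b\in\mathcal K\}.$$
It is closed, convex and pointed, and has nonempty interior. A pair $(u,v)$ is *complementary* if $u,v\in\mathcal K$ and $\langle u,v\rangle=0$.

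**Theorem 2.1** (Moreau [16]). *Every $z\in\mathbb R^n$ is uniquely of the form $z_+-z_-$ with $(z_+,z_-)$ complementary. The map $P(z)=z_+$ is $1$-Lipschitz and is the gradient of a convex function.*

By Rademacher's theorem, for almost every $z$ the derivative $P'(z)$ exists, is symmetric, and has its eigenvalues in $[0,1]$. We put $|z|=z_++z_-$.

The Lipschitz function
$$d(x)=\min\{\langle b,x\rangle\mid b\in\mathcal K,\ \|b\|=1\}$$
is positive exactly on $\operatorname{int}\mathcal K$. If $x\in\operatorname{int}\mathcal K$ and $b$ attains the minimum, then
$$\big(x-d(x)b,\ d(x)b\big)\ \text{ is a complementary pair.}\tag{2.1}$$
Indeed, the two vectors are orthogonal, and $\langle b',x-d(x)b\rangle\ge d(x)-d(x)=0$ for every unit vector $b'\in\mathcal K$.

Let $\operatorname{Aut}(\mathcal K)$ be the group of invertible linear maps carrying $\mathcal K$ onto itself. The cone is *symmetric* if this group acts transitively on $\operatorname{int}\mathcal K$. Orthants, Lorentz cones and positive semidefinite cones are examples.

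**Theorem 2.2** (Koecher–Vinberg; see [5, Chapters II and III]). *If $\mathcal K$ is symmetric, then $\mathbb R^n$ carries a Euclidean Jordan algebra product $\circ$ with the following properties. Each operator $M_a:x\mapsto a\circ x$ is symmetric and satisfies $e^{tM_a}\in\operatorname{Aut}(\mathcal K)$ for all $t\in\mathbb R$. The map $x\mapsto x\circ x$ restricts to a bijection of $\mathcal K$.*

We denote the inverse of this bijection by $\sqrt{\,\cdot\,}$.

## 3. Convex models and the Jensen class of a self-dual cone

We first make the notion of hidden convexity precise, and then construct the classes.

### 3.1. Definitions and basic properties

**Definition 3.1** (Convex model). A *convex model* of $\mathfrak J\subseteq\mathbb R[x]$ consists of a convex subset $C$ of a real vector space and a map $\psi:C\to\mathbb R^n$ such that

- (M1) $f\circ\psi$ is convex for every $f\in\mathfrak J$;
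- (M2) for every $x\in\mathbb R^n$ there is $c\in C$ with $f(\psi(c))\le f(x)$ for all $f\in\mathfrak J$.

The model is a *$C^2$ change of variables* if $C\subseteq\mathbb R^p$ for some $p$, the map $\psi$ is injective, and $\psi^{-1}$ is $C^2$ on the interior of $\psi(C)$.

Conditions (M1) and (M2) ensure that the substitution $x=\psi(c)$ turns every problem $\inf\{f_0\mid f_j\le0\}$ with data in $\mathfrak J$ into a convex problem with the same value. A general model may be discontinuous and may use infinitely many variables. A $C^2$ change of variables need not be regular at the boundary, and its Jacobian may be singular.

**Remark 3.1** (The classes of Guo, Guo and Li). SOS-convex polynomials have the model $\psi=\mathrm{id}$. The nonconvex classes of [11, Section 4] have the following models.

- For ENPC polynomials, and for their sums with SOS-convex polynomials in $x_1^m,\dots,x_n^m$, take $\psi(c)=(c_i^{1/m})_i$ on $\mathbb R^n_+$.
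- For the compositions $g\circ h$ with $g$ SOS-convex, take a right inverse of $h$ on the convex set $h(\mathbb R^n)$.
- For the compositions $g\circ h$ with $g$ an ENPC polynomial of degree $m_g$, choose $\psi_i(c)\in h_i^{-1}(c_i^{1/m_g})$ on the product of the half-lines $h_i^{m_g}(\mathbb R)$.

**Definition 3.2** (The class of a self-dual cone). Set
$$\mathcal Z=\{A\in\mathbb S^n\mid u^TAv\le0\text{ for all complementary pairs }(u,v)\},$$
$$\mathfrak J_{\mathcal K}=\{x^TAx-2b^Tx+c\mid A\in\mathcal Z,\ b\in\mathcal K,\ c\in\mathbb R\}.$$

For $\mathcal K=\mathbb R^n_+$ this is the ENPC class with $m=2$. In general it is a closed convex cone with nonempty interior in $\mathbb R[x]_2$, because $-ee^T\in\operatorname{int}\mathcal Z$ for $e\in\operatorname{int}\mathcal K$. It contains
$$\pm\|x\|^2,\qquad-\langle b,x\rangle,\qquad-\langle b,x\rangle^2\qquad(b\in\mathcal K).\tag{3.1}$$
These members already determine any convex model along complementary pairs.

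**Lemma 3.1** (Forced values). *Let $(C,\psi)$ be a convex model of $\mathfrak J_{\mathcal K}$.*

(i) *$\mathcal K\subseteq\psi(C)$.*

(ii) *Let $(u,v)$ be complementary, and let $\psi(c_i)=\sqrt{\sigma_i}\,u+\sqrt{\tau_i}\,v$ with $\sigma_i,\tau_i\ge0$ for $i=1,2$. If $(c,\sigma,\tau)=\lambda(c_1,\sigma_1,\tau_1)+(1-\lambda)(c_2,\sigma_2,\tau_2)$ with $\lambda\in[0,1]$, then $\psi(c)=\sqrt\sigma\,u+\sqrt\tau\,v$.*

*Proof.* (i) Let $w\in\mathcal K$, and let $w'=\psi(c)$ be given by (M2) for $x=w$. Testing with (3.1) gives $\|w'\|=\|w\|$ and $\langle w,w'\rangle\ge\|w\|^2$. Hence $w'=w$.

(ii) Put $w=\sqrt\sigma\,u+\sqrt\tau\,v$ and $w'=\psi(c)$. Applying (M1) to (3.1) gives
$$\|w'\|=\|w\|,\qquad w'\in\mathcal K,\qquad\langle u,w'\rangle^2\ge\sigma\|u\|^4,\qquad\langle v,w'\rangle^2\ge\tau\|v\|^4 .$$
Therefore $\langle w,w'\rangle\ge\sigma\|u\|^2+\tau\|v\|^2=\|w\|^2$, and again $w'=w$. ∎

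### 3.2. A rank-one principle

The next lemma produces Jensen points without using any substitution.

**Lemma 3.2** (Rank-one principle). *Let $\mathcal A\subseteq\mathbb S^N$ contain $I$, and let $e\in\mathbb R^N$. Suppose that for every nonzero $z\perp e$ there is $z'$ with $\langle e,z'\rangle\ne0$ and $z'^TAz'\le z^TAz$ for all $A\in\mathcal A$. Then, for every $X\succeq0$, the problem*
$$\max\{e^TYe\mid Y\succeq0,\ \langle A,Y\rangle\le\langle A,X\rangle\ \text{ for all }A\in\mathcal A\}\tag{3.2}$$
*has a solution, and every solution has rank at most one.*

*Proof.* The feasible set contains $X$, and it is compact because $I\in\mathcal A$. Suppose that a solution $Y$ has rank at least two. Its range contains a nonzero $z\perp e$, which we scale so that $Y-zz^T\succeq0$. Then $Y-zz^T+z'z'^T$ is feasible, and its objective value is larger by $\langle e,z'\rangle^2>0$. This is a contradiction. ∎

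We apply the lemma with $z'=|z|$. This replacement is the classical device of Beurling and Deny [4]; see [6] for its use with general cones in Perron–Frobenius theory.

**Theorem 3.1** (Jensen property). *For every self-dual cone $\mathcal K$, the set $\mathfrak J_{\mathcal K}$ is a Jensen class and has a Jensen map with values in $\mathcal K$.*

*Proof.* Fix $e\in\operatorname{int}\mathcal K$. For $z\ne0$ we have $\langle e,|z|\rangle>0$, and
$$|z|^TA|z|-z^TAz=4z_+^TAz_-\le0\qquad\text{for all }A\in\mathcal Z .$$
So Lemma 3.2 applies with $\mathcal A=\mathcal Z$.

Given $L\in\mathcal B[x]_2$, put $X=L(xx^T)$, and let $uu^T$ solve (3.2) with $\langle e,u\rangle\ge0$. The matrix $|u||u|^T$ is also feasible, and $\langle e,|u|\rangle=\langle e,u\rangle+2\langle e,u_-\rangle$. Optimality gives $u_-=0$, that is, $u\in\mathcal K$.

By feasibility, $u^TAu\le L(x^TAx)$ for all $A\in\mathcal Z$. For $b\in\mathcal K$, the choice $A=-bb^T$ gives
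$$\langle b,u\rangle^2\ge L(\langle b,x\rangle^2)\ge L(\langle b,x\rangle)^2 .$$
Since $\langle b,u\rangle\ge0$, it follows that $\langle b,u\rangle\ge L(\langle b,x\rangle)$. Thus $u$ is a Jensen point of $L$. ∎

## 4. Jensen classes with no convex model

Averaging in a convex set is associative, which is the property behind Kolmogorov's characterization of quasi-arithmetic means [15]. In this section we show that the averages forced by a Jensen class can fail to be associative.

### 4.1. Polyhedral cones

We also consider convexity along curved paths. A class $\mathfrak J$ is *geodesically convex* on an open set if, at each point $w$ of the set, there is a symmetric bilinear map $\Gamma:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with
$$h^T\nabla^2f(w)h\ge\langle\nabla f(w),\Gamma(h,h)\rangle\qquad\text{for all }f\in\mathfrak J,\ h\in\mathbb R^n.\tag{4.1}$$
If all members of $\mathfrak J$ are convex along the geodesics of a Riemannian metric or an affine connection, then (4.1) holds with $\Gamma$ given by the Christoffel symbols. We do not require $\Gamma$ to depend continuously on $w$.

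**Theorem 4.1** (Polyhedral cones). *For a polyhedral self-dual cone $\mathcal K$, the following are equivalent:*

(i) *$\mathcal K$ is generated by an orthonormal basis;*

(ii) *$\mathfrak J_{\mathcal K}$ has a convex model;*

(iii) *$\mathfrak J_{\mathcal K}$ is geodesically convex on $\operatorname{int}\mathcal K$.*

*Proof.* [(i) ⟹ (ii), (iii)] In the given basis, $\mathfrak J_{\mathcal K}$ is the quadratic ENPC class. Use the model $\psi(c)=(\sqrt{c_i})_i$, and the Euclidean metric in the variables $c$.

For the converses, we may assume $n\ge2$. Let $b_1,\dots,b_r$ be the unit generators of the extreme rays of $\mathcal K$. By self-duality, the facets of $\mathcal K$ are $F_i=\mathcal K\cap b_i^\perp$. Two facets are *adjacent* if their intersection has dimension $n-2$.

It suffices to prove that $b_i\perp b_j$ whenever $F_i$ and $F_j$ are adjacent. Indeed, $F_i$ is cut out of $b_i^\perp$ by the inequalities $\langle b_j,x\rangle\ge0$ of the adjacent facets. If all these $b_j$ are orthogonal to $b_i$, then $b_k-\langle b_k,b_i\rangle b_i\in F_i$ for every $k$. For $k\neq i$, extremality of $b_k$ then forces $\langle b_k,b_i\rangle=0$, which gives (i).

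Fix adjacent facets $F_i,F_j$, and put $\kappa=\langle b_i,b_j\rangle\in[0,1)$. Choose $q$ in the relative interior of $F_i\cap F_j$, so that $\langle b_k,q\rangle>0$ for $k\ne i,j$. For small $\varepsilon>0$, put
$$w=q+\varepsilon(b_i+b_j),\qquad a=\langle b_i,w\rangle=\langle b_j,w\rangle=\varepsilon(1+\kappa).$$
Then $w\in\operatorname{int}\mathcal K$. The point $w-ab_i=q+\varepsilon(b_j-\kappa b_i)$ has positive inner product with every $b_k$, $k\ne i$, so it lies in the relative interior of $F_i$. The same holds with $i$ and $j$ exchanged. Consequently,
$$\big(x-\langle b_k,x\rangle b_k,\ b_k\big)\ \text{ is complementary for }k\in\{i,j\}\text{ and all }x\text{ near }w.\tag{4.2}$$

[(ii) ⟹ (i)] Fix a small $\eta>0$, and define
$$\theta(t)=\sqrt{t^2+\eta^2}-t,\qquad S_k(x)=x+\theta(\langle b_k,x\rangle)\,b_k\quad(k=i,j).$$
By Lemma 3.1(i), there are $c_0,c_i,c_j\in C$ with images $\sqrt3\,w$, $\sqrt3\,\eta b_i$ and $\sqrt3\,\eta b_j$. Apply Lemma 3.1(ii) first to the pair (4.2) with $x=w$, $k=i$, and then to the pair with $x=S_i(w)$, $k=j$. This gives
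$$\psi\Big(\frac{c_0+c_i}2\Big)=\sqrt{\tfrac32}\,S_i(w),\qquad\psi\Big(\frac{c_0+c_i+c_j}3\Big)=S_j(S_i(w)).$$
Exchanging $i$ and $j$ shows that $S_j(S_i(w))=S_i(S_j(w))$, that is,
$$\theta(a)\,b_i+\theta\big(a+\kappa\theta(a)\big)\,b_j=\theta(a)\,b_j+\theta\big(a+\kappa\theta(a)\big)\,b_i .$$
The vectors $b_i,b_j$ are linearly independent, and $\theta$ is positive and strictly decreasing. Hence $\kappa=0$.

[(iii) ⟹ (i)] Applying (4.1) at $w$ to the polynomials (3.1) gives, for all $h\in\mathbb R^n$ and $b\in\mathcal K$,
$$\langle w,\Gamma(h,h)\rangle=\|h\|^2,\qquad\Gamma(h,h)\in\mathcal K,\qquad\langle b,w\rangle\langle b,\Gamma(h,h)\rangle\ge\langle b,h\rangle^2 .$$
With $h=b=b_i$, the first and third relations yield $\langle w-ab_i,\Gamma(b_i,b_i)\rangle\le0$. Since $\Gamma(b_i,b_i)\in\mathcal K$ and $w-ab_i$ is in the relative interior of $F_i$, we get $\Gamma(b_i,b_i)\perp F_i$.

For each $v\in F_i$, the bilinear form $\langle v,\Gamma(\cdot,\cdot)\rangle$ is therefore positive semidefinite and vanishes at $(b_i,b_i)$. So it vanishes at $(b_i,b_j)$, which shows that $\Gamma(b_i,b_j)\in\mathbb Rb_i$. In the same way $\Gamma(b_i,b_j)\in\mathbb Rb_j$, and hence $\Gamma(b_i,b_j)=0$. Polarizing the first relation gives $\kappa=\langle w,\Gamma(b_i,b_j)\rangle=0$. ∎

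**Example 4.1.** Let $\mathcal K\subset\mathbb R^3$ be the pentagonal cone (see Barker and Foran [1]) generated by
$$v_1=(1,1,1),\quad v_2=(0,1,1),\quad v_3=(-1,0,1),\quad v_4=(0,-1,1),\quad v_5=(1,-1,1).$$
With indices modulo $5$, the vector $v_i$ is the inner normal of the facet spanned by $v_{i+2}$ and $v_{i+3}$. So $\mathcal K$ is self-dual, and
$$\mathfrak J_{\mathcal K}=\{x^TAx-2b^Tx+c\mid v_i^TAv_{i+2}\le0,\ \ v_i^Tb\ge0\ \ \text{for all } i\}.$$
These ten linear inequalities define a Jensen class that has no convex model and is not geodesically convex.

### 4.2. Two variables

The only self-dual cones in the plane are rotated quadrants. However, a degenerate pentagon in homogeneous coordinates gives a planar example. Let
$$q_1=(1,-1,0),\quad q_2=(1,1,0),\quad q_3=(0,1,1),\quad q_4=(0,0,1),\quad q_5=(0,-1,1),$$
and let $\mathcal A=\{A\in\mathbb S^3\mid q_i^TAq_{i+2}\le0\text{ for all }i\}$, with indices modulo $5$. Put $\hat x=(1,x_1,x_2)$.

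**Proposition 4.1.** *The set $\mathfrak J=\{\hat x^TA\hat x\mid A\in\mathcal A\}\subset\mathbb R[x_1,x_2]_2$ is a Jensen class with no convex model.*

*Proof.* The set $\mathcal A$ contains $I$ and $\pm\operatorname{Diag}(1,0,0)$. Let $e=(1,0,1)$, so that $\langle e,q_i\rangle=1$ for all $i$. The vectors
$$q_3-q_5,\quad q_3-q_1,\quad q_4-q_1,\quad q_4-q_2,\quad q_5-q_2,\quad q_5-q_3$$
lie in the plane $e^\perp$. Their last two coordinates are $(2,0)$, $(2,1)$, $(1,1)$, $(-1,1)$, $(-2,1)$, $(-2,0)$. Hence, up to sign, every nonzero $z\perp e$ is a nonnegative combination of two consecutive vectors in this list.

Collecting the positive and negative terms gives $\pm z=u-v$, where $u,v$ are nonzero nonnegative combinations of the $q_i$ and $u^TAv\le0$ for all $A\in\mathcal A$. So Lemma 3.2 applies with $z'=u+v$. For $X=L(\hat x\hat x^T)$, it yields a feasible rank-one matrix whose first diagonal entry is $1$. This matrix gives a Jensen point of $L$.

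Next let $p_\pm=(\pm1,0)$, and let $w$ satisfy $|w_1|<1$ and $w_2>2$. We claim that, for $\lambda\in[0,1]$,
$$f(w')\le\lambda f(w)+(1-\lambda)f(p_\pm)\ \text{ for all }f\in\mathfrak J\quad\Longrightarrow\quad w'=p_\pm+\sqrt\lambda\,(w-p_\pm).\tag{4.3}$$
The class is invariant under $x_1\mapsto-x_1$, so it suffices to treat $p_-$. Put $\sigma=(w_1+1)/w_2\in(0,1)$ and $\ell=1+x_1-\sigma x_2$. Then $\ell$ vanishes at $p_-$ and $w$, and its homogenization takes the values $0,\,2,\,1-\sigma,\,-\sigma,\,-1-\sigma$ at $q_1,\dots,q_5$. It follows that $\mathfrak J$ contains
$$\ell^2,\qquad-x_2,\qquad-x_2^2,\qquad x_2^2+\frac{\ell^2}{1-\sigma^2}.$$
Testing with these gives $\ell(w')=0$ and $w_2'=\sqrt\lambda\,w_2$, which proves (4.3).

Suppose that $(C,\psi)$ is a convex model. By (M2) and (4.3) with $\lambda\in\{0,1\}$, there are $c_0,c_\pm\in C$ with images $(0,4)$ and $p_\pm$. By (M1) and (4.3),
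$$\psi\Big(\frac{c_0+c_-}2\Big)=\Big(\frac1{\sqrt2}-1,\ 2\sqrt2\Big).$$
Applying (4.3) again, with $p_+$ and $\lambda=2/3$, shows that $\psi\big((c_0+c_-+c_+)/3\big)$ has first coordinate
$$\xi=1-2\sqrt{2/3}+\sqrt{1/3}<0 .$$
Averaging in the opposite order gives the first coordinate $-\xi$, a contradiction. ∎

**Corollary 4.1.** *For all $n\ge2$ and $m\ge2$, there is a Jensen class in $\mathbb R[x_1,\dots,x_n]_m$ with no convex model.*

*Proof.* Use the class of Proposition 4.1. Every $L\in\mathcal B[x]_m$ restricts to an element of $\mathcal B[x_1,x_2]_2$, so the class remains a Jensen class. A convex model in $\mathbb R^n$ would project to a convex model in $\mathbb R^2$. ∎

## 5. A characterization of symmetric cones

We now allow an arbitrary self-dual cone, with no assumption on its boundary or its faces. The following is our main result.

**Theorem 5.1** (Hidden convexity and symmetric cones). *For a self-dual cone $\mathcal K\subset\mathbb R^n$, the following are equivalent:*

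(i) *$\mathcal K$ is symmetric;*

(ii) *$\mathfrak J_{\mathcal K}$ has a convex model that is a $C^2$ change of variables;*

(iii) *$\mathfrak J_{\mathcal K}$ has exactly one Jensen map with values in $\mathcal K$.*

*In this case $(\mathcal K,\sqrt{\,\cdot\,})$ is such a model, and the Jensen map is $\Phi(L)=\sqrt{L(x\circ x)}$.*

The proof uses two auxiliary results. The first solves the functional equation that Lemma 3.1 imposes on a change of variables.

**Proposition 5.1** (A Gleason-type theorem for self-dual cones). *Let $g:\mathcal K\to\mathbb R$ be $C^2$ on $\operatorname{int}\mathcal K$, and suppose that*
$$g(su+tv)=s^2g(u)+t^2g(v)\tag{5.1}$$
*for all complementary pairs $(u,v)$ and all $s,t\ge0$. Then there is $H\in\mathbb S^n$ such that $g(x)=x^THx$ on $\operatorname{int}\mathcal K$, and*
$$u^THv=0\quad\text{for every complementary pair with }u+v\in\operatorname{int}\mathcal K.\tag{5.2}$$

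*Proof.* The proof is given in Appendix A. ∎

The second result turns such matrices into automorphisms. Its first step is a variant of the Schneider–Vidyasagar theorem [17].

**Lemma 5.1.** *Let $\mathcal H\subseteq\mathbb S^n$ be a linear space of matrices satisfying (5.2). If $\mathcal Hx=\mathbb R^n$ for some $x\in\operatorname{int}\mathcal K$, then $\mathcal K$ is symmetric.*

*Proof.* Let $H\in\mathcal H$ and $y\in\operatorname{int}\mathcal K$. The function $\delta(t)=d(e^{tH}y)$ is locally Lipschitz. Suppose that it is positive and differentiable at $t$, and let $b$ attain the minimum defining $\delta(t)$. The function $t'\mapsto\langle b,e^{t'H}y\rangle$ touches $\delta$ from above at $t$. By (2.1) and (5.2),
$$\delta'(t)=\langle b,He^{tH}y\rangle=\delta(t)\,b^THb .$$
Thus $|\delta'|\le\|H\|\delta$ almost everywhere on $\{\delta>0\}$, so $\delta$ never reaches zero. This proves that $e^{tH}\in\operatorname{Aut}(\mathcal K)$ for all real $t$.

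The map $H\mapsto e^Hx$ on $\mathcal H$ is a submersion at $0$. Hence the orbit $O=\operatorname{Aut}(\mathcal K)x$ contains a neighborhood of $x$. For $\lambda>1$ and $y\in\operatorname{int}\mathcal K$, put
$$I_\lambda(y)=\{y'\mid\lambda y-y'\in\mathcal K,\ \lambda y'-y\in\mathcal K\}.$$
These sets are compact neighborhoods of $y$, and they decrease to $\{y\}$ as $\lambda\downarrow1$. Fix $\lambda$ with $I_\lambda(x)\subseteq O$. Applying automorphisms, we get $I_\lambda(y)\subseteq O$ for every $y\in O$. Since the relation $y'\in I_\lambda(y)$ is symmetric, $O$ is both open and closed in the connected set $\operatorname{int}\mathcal K$. Therefore $O=\operatorname{int}\mathcal K$. ∎

*Proof of Theorem 5.1.* [(i) ⟹ (iii)] Use the Jordan product of Theorem 2.2. For a complementary pair $(u,v)$, the nonnegative function $t\mapsto\langle e^{tM_a}u,v\rangle$ vanishes at $0$. Its derivative there is zero, so $\pm M_a\in\mathcal Z$. Thus $\pm\langle a,x\circ x\rangle\in\mathfrak J_{\mathcal K}$ for all $a\in\mathbb R^n$, and every Jensen point $w$ of $L$ satisfies $w\circ w=L(x\circ x)$. By Theorem 3.1 there is a Jensen point in $\mathcal K$, and it must equal $\sqrt{L(x\circ x)}$.

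[(i) ⟹ (ii)] For $c,c'\in\mathcal K$ and $\lambda\in[0,1]$, apply the formula just obtained to the functional $L(f)=\lambda f(\sqrt c)+(1-\lambda)f(\sqrt{c'})$. This gives
$$f\big(\sqrt{\lambda c+(1-\lambda)c'}\big)\le\lambda f(\sqrt c)+(1-\lambda)f(\sqrt{c'})\qquad(f\in\mathfrak J_{\mathcal K}),$$
which is (M1). Applying it to point evaluations gives (M2). The inverse of $\sqrt{\,\cdot\,}$ is polynomial.

[(ii) ⟹ (i)] By Lemma 3.1(i), the injective map $\chi=\psi^{-1}$ is defined on $\mathcal K$ and is $C^2$ on $\operatorname{int}\mathcal K$. After translating $C$, we may assume $\chi(0)=0$. By Lemma 3.1(ii), for each complementary pair $(u,v)$ the map
$$(\sigma,\tau)\mapsto\chi(\sqrt\sigma\,u+\sqrt\tau\,v)$$
is affine on $\mathbb R^2_+$. It vanishes at the origin, so every component $\chi_k$ satisfies (5.1).

By Proposition 5.1, $\chi_k(x)=x^TH_kx$ on $\operatorname{int}\mathcal K$, where $H_k$ satisfies (5.2). Let $\mathcal H$ be the span of the $H_k$, and fix $x\in\operatorname{int}\mathcal K$. If $h$ is small and orthogonal to $\mathcal Hx$, then $\chi(x+h)=\chi(x-h)$, so $h=0$. Hence $\mathcal Hx=\mathbb R^n$, and Lemma 5.1 applies.

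[(iii) ⟹ (i)] Let $\mathcal H=\mathcal Z\cap(-\mathcal Z)$, whose elements satisfy (5.2). Let
$$\mathcal N=\{Y\in\mathbb S^n\mid\langle A,Y\rangle\le0\text{ for all }A\in\mathcal Z\}.$$
Since $\mathcal Z$ is a closed convex cone, $\mathcal N$ spans $\mathcal H^\perp$. For $X\succeq0$, define $L_X\in\mathcal B[x]_2$ by $L_X(x)=0$ and $L_X(xx^T)=X$. A point $w$ is a Jensen point of $L_X$ exactly when $w\in\mathcal K$ and $ww^T-X\in\mathcal N$.

Let $w$ be a Jensen point of $L_I$. Testing with $-\langle b,x\rangle^2$ gives $\langle b,w\rangle\ge\|b\|$ for all $b\in\mathcal K$, so $w\in\operatorname{int}\mathcal K$. Choose $Y$ in the relative interior of $\mathcal N$, so close to $ww^T-I$ that $ww^T-Y\succ0$.

Let $h$ be small and orthogonal to $\mathcal Hw$, and put $X=ww^T+hh^T-Y\succ0$. Since $wh^T+hw^T\in\mathcal H^\perp$, we have
$$(w\pm h)(w\pm h)^T-X=Y\pm(wh^T+hw^T)\in\mathcal N .$$
Both $w+h$ and $w-h$ are therefore Jensen points of $L_X$ in $\mathcal K$, and (iii) forces $h=0$. Hence $\mathcal Hw=\mathbb R^n$, and Lemma 5.1 applies. ∎

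**Remark 5.1** (Relation to earlier results). For the positive semidefinite cone and $f(X)=-\operatorname{tr}(XBXB)$ with $B$ symmetric, property (M1) of the square root is the concavity theorem of Wigner and Yanase [18]. The implication (ii) ⟹ (i) is a converse: a self-dual cone admitting such a square root, with inverse $C^2$ on the interior, comes from a Jordan algebra. The classical descriptions of symmetric cones by homogeneity [5] or facial homogeneity [2] start from a supply of linear automorphisms. Here the automorphisms are obtained from a nonlinear substitution.

On the positive semidefinite cone, equation (5.1) makes $\xi\mapsto g(\xi\xi^T)$ a frame function in the sense of Gleason [9], which explains the name of Proposition 5.1. Continuity alone would not suffice in that proposition. On the Lorentz cone $\{x_0\ge\|\bar x\|\}$, the function $x_0\,\omega(\bar x)$ satisfies (5.1) for every odd $\omega$ that is positively homogeneous of degree one.

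## 6. Application: exact relaxations and solution extraction

The classes $\mathfrak J_{\mathcal K}$ remain tractable when they have no convex model. Let $f_j=x^TA_jx-2b_j^Tx+c_j\in\mathfrak J_{\mathcal K}$ for $j=0,\dots,J$, and consider
$$\inf\{f_0(x)\mid f_j(x)\le0,\ 1\le j\le J\},\tag{P}$$
$$\inf\{L(f_0)\mid L\in\mathcal B[x]_2,\ L(f_j)\le0,\ 1\le j\le J\}.\tag{SDP}$$

**Corollary 6.1.** *Problems* (P) *and* (SDP) *have the same value. Suppose that $L$ solves* (SDP), *and let $e\in\operatorname{int}\mathcal K$. Consider (3.2) with*
$$X=L(xx^T),\qquad\mathcal A=\{I\}\cup\{A_j,\,-b_jb_j^T\mid0\le j\le J\}.$$
*Every solution has the form $uu^T$ with $\langle e,u\rangle\ge0$, and this $u$ solves* (P).

*Proof.* Point evaluations show that the value of (SDP) is at most that of (P). For any feasible $L$, the proof of Theorem 3.1 applies to the finite set $\mathcal A\subseteq\mathcal Z$ and gives $f_j(u)\le L(f_j)$ for all $j$. Both assertions follow. ∎

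A global minimizer is thus obtained from two SDPs, and the only information needed about $\mathcal K$ is one interior point. By Theorem 3.1, the theorem of the alternative with universal quantifiers [11, Theorem 5.1] also applies to $\mathfrak J_{\mathcal K}$. Its additional hypothesis holds as well, since $1+\|x\|^2\in\mathfrak J_{\mathcal K}$.

## 7. Conclusions

The Jensen inequality of [11] does not reduce to convexity after a substitution, even for quadratics in two variables. Every self-dual cone gives a Jensen class, and a $C^2$ change of variables accounts for its Jensen inequality precisely when the cone is symmetric.

For polyhedral cones we needed neither smoothness nor injectivity of the model. For general cones the proof of Theorem 5.1 uses both, and we do not know whether some nonsymmetric, nonpolyhedral cone has a convex model without these properties.

## Appendix A. Proof of Proposition 5.1

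We show that the Hessian of $g$ is constant on the planar sectors spanned by complementary pairs. We then move along such sectors from any interior point toward one fixed point.

Let $\Omega=\{z\in\mathbb R^n\mid|z|\in\operatorname{int}\mathcal K\}$. This set is open, and $\Omega=-\Omega$. For $s,t>0$, put
$$T_{s,t}(z)=sz_++tz_-=sP(z)+t\,(P(z)-z).$$
If $z\in\Omega$, then $T_{s,t}(z)\in\min(s,t)|z|+\mathcal K\subseteq\operatorname{int}\mathcal K$. Call a vector field $k:\Omega\to\mathbb R^n$ *flat* if it is continuous and $P'(z)k(z)=k(z)$ for almost every $z\in\Omega$.

**Claim 1.** *Let $r\in\{1,2\}$, and let $\varphi$ be $C^1$ on $\operatorname{int}\mathcal K$. Suppose that there are functions $\alpha,\beta$ on $\Omega$ with*
$$\varphi(T_{s,t}(z))=s^r\alpha(z)+t^r\beta(z)\qquad(z\in\Omega,\ s,t>0).$$
*Then there is a flat field $U$ such that, for all $z\in\Omega$ and $s,t>0$,*
$$\nabla\varphi(T_{s,t}(z))=R_z(s,t)+\frac{t^r}{s}\,U(z)+\frac{s^r}{t}\,U(-z),\tag{A.1}$$
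*where $R_z$ is a vector of homogeneous polynomials of degree $r-1$ in $(s,t)$.*

*Proof.* The functions $\alpha$ and $\beta$ are fixed linear combinations of $\varphi\circ T_{1,1}$ and $\varphi\circ T_{2,1}$. They are therefore differentiable wherever $P$ is. Take $z\in\Omega$ at which $P'(z)$ exists and is symmetric, and let $h$ be an eigenvector of $P'(z)$ with eigenvalue $p\in[0,1]$. Differentiating in the direction $h$ gives
$$\big(ps-(1-p)t\big)\,\langle\nabla\varphi(T_{s,t}(z)),h\rangle=s^r\partial_h\alpha(z)+t^r\partial_h\beta(z).$$
There are three cases.

- If $0<p<1$, the right side vanishes at $(s,t)=(1-p,p)$, so it is divisible by $ps-(1-p)t$. By continuity, the inner product is a homogeneous polynomial of degree $r-1$ for all $s,t>0$.
- If $p=1$, the inner product equals $s^{r-1}\partial_h\alpha+(t^r/s)\,\partial_h\beta$.
- If $p=0$, it equals $-(s^r/t)\,\partial_h\alpha-t^{r-1}\partial_h\beta$.

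Summing over an orthonormal eigenbasis gives, for almost every $z\in\Omega$ and all $s,t>0$,
$$\nabla\varphi(T_{s,t}(z))=R_z(s,t)+\frac{t^r}s\,U(z)+\frac{s^r}t\,W(z),\qquad P'(z)U(z)=U(z).$$

The $r+2$ Laurent monomials in this expansion are linearly independent. Their coefficients are therefore fixed linear combinations of the values of the left side at $r+2$ suitable points $(s,t)$. These combinations define continuous functions on all of $\Omega$, and the expansion extends to all of $\Omega$ by continuity. Finally, the identity $T_{s,t}(-z)=T_{t,s}(z)$ gives $W(z)=U(-z)$. ∎

The next claim removes the poles in (A.1) without using any regularity of $g$ at the boundary of $\mathcal K$.

**Claim 2.** *If $k$ is flat, then for all $z\in\Omega$ and $s,t>0$,*
$$\langle\nabla g(T_{s,t}(z)),k(z)\rangle=s\,\langle\nabla g(|z|),k(z)\rangle,\tag{A.2}$$
$$k(z)^T\nabla^2g(T_{s,t}(z))\,k(z)=k(z)^T\nabla^2g(|z|)\,k(z).\tag{A.3}$$

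*Proof.* The map $N(w)=w_-=P(w)-w$ is Lipschitz, and $N'k=0$ almost everywhere on $\Omega$. Let $N_\varepsilon=N*\rho_\varepsilon$ be a standard mollification. For $w$ in a compact subset of $\Omega$ and small $\varepsilon$,
$$N_\varepsilon'(w)k(w)=\int N'(w')\big(k(w)-k(w')\big)\rho_\varepsilon(w-w')\,dw' .$$
Since $N'$ is bounded and $k$ is continuous, this tends to zero uniformly on that subset.

By Peano's theorem, there is a $C^1$ curve $\gamma$ in $\Omega$ with $\gamma(0)=z$ and $\gamma'=k(\gamma)$. For small $\tau>0$,
$$N(\gamma(\tau))-N(z)=\lim_{\varepsilon\to0}\int_0^\tau N_\varepsilon'(\gamma(\sigma))\,k(\gamma(\sigma))\,d\sigma=0 .$$
Put $k_\tau=(\gamma(\tau)-z)/\tau$. Then $\gamma(\tau)_-=z_-$ and $\gamma(\tau)_+=z_++\tau k_\tau$. Because $\mathcal K\cap z_-^\perp$ is convex, the pair $(z_++\sigma k_\tau,\,z_-)$ is complementary for $0\le\sigma\le\tau$. Using (5.1) with the coefficients $(s,t)$ and with $(1,1)$, we obtain
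$$g\big(T_{s,t}(z)+s\sigma k_\tau\big)=s^2g\big(|z|+\sigma k_\tau\big)+(t^2-s^2)\,g(z_-).$$
Take the first and second right derivatives at $\sigma=0$. These give (A.2) and (A.3) with $k_\tau$ in place of $k(z)$. Since $k_\tau\to k(z)$ as $\tau\downarrow0$, the claim follows. ∎

**Claim 3.** *For all $z\in\Omega$ and $s,t>0$, one has $\nabla^2g(T_{s,t}(z))=\nabla^2g(|z|)$.*

*Proof.* By (5.1), Claim 1 applies to $\varphi=g$ with $r=2$. Insert (A.1) into (A.2) with $k=U$. Comparing the coefficients of $t^2/s$ gives $\|U(z)\|^2=0$ for every $z\in\Omega$. Hence $\nabla g(T_{s,t}(z))$ is linear in $(s,t)$.

Claim 1 now applies with $r=1$ to each partial derivative of $g$. It gives
$$\nabla^2g(T_{s,t}(z))=R(z)+\frac ts\,V(z)+\frac st\,V(-z),$$
where the columns of the matrix $V$ are flat fields. The left side is symmetric for all $s,t$, so $V(z)$ is symmetric.

For a fixed $a\in\mathbb R^n$, the field $k=Va$ is flat. Comparing the coefficients of $t/s$ in (A.3) gives $a^TV(z)^3a=0$. As $a$ is arbitrary and $V(z)$ is symmetric, $V(z)=0$ for every $z\in\Omega$. The Hessian is therefore independent of $(s,t)$. ∎

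**Completion of the proof.** Let $x\in\operatorname{int}\mathcal K$, and let the unit vector $b\in\mathcal K$ attain $d(x)$. By (2.1), the point $z=x-2d(x)b$ has $z_+=x-d(x)b$ and $z_-=d(x)b$. Thus $|z|=x$, and Claim 3 gives
$$\nabla^2g(\lambda(x+b))=\nabla^2g(x)\qquad\text{for all }\lambda>0.\tag{A.4}$$

We iterate this step. The iteration is of perceptron type, and is closely related to Gilbert's method for the minimum-norm point of a convex set [8]. Let $B$ be the convex hull of the unit vectors of $\mathcal K$, and let $e$ be its point of minimum norm. Since $\mathcal K$ is pointed, $e\ne0$. Moreover, $\langle e,b-e\rangle\ge0$ for all $b\in B$. In particular $d(e)\ge\|e\|^2>0$, so $e\in\operatorname{int}\mathcal K$.

Put $x_0=x$ and $x_{j+1}=x_j+b_j$, where $b_j$ attains $d(x_j)$. Since $b_j$ minimizes $\langle x_j,\cdot\rangle$ on $B$, we have
$$\langle x_j,b_j-e\rangle\le0,\qquad\langle e,b_j-e\rangle\ge0,\qquad\|b_j-e\|^2\le1 .$$
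The vectors $y_j=x_j-je$ therefore satisfy
$$\|y_{j+1}\|^2=\|y_j\|^2+2\langle x_j-je,\,b_j-e\rangle+\|b_j-e\|^2\le\|y_j\|^2+1 .$$
Hence $\|y_j\|^2\le\|x\|^2+j$, and $x_j/j\to e$. By (A.4) and the continuity of the Hessian at $e$,
$$\nabla^2g(x)=\lim_{j\to\infty}\nabla^2g(x_j/j)=\nabla^2g(e).$$

The point $e$ does not depend on $x$, so the Hessian equals a constant matrix $2H$ on $\operatorname{int}\mathcal K$. Equation (5.1) with $v=0$ shows that $g$ is homogeneous of degree two, and Euler's identity gives $g(x)=x^THx$ on $\operatorname{int}\mathcal K$. Finally, let $(u,v)$ be complementary with $u+v\in\operatorname{int}\mathcal K$. Then $su+tv\in\operatorname{int}\mathcal K$ for $s,t>0$, and comparing the coefficients of $st$ in (5.1) gives $u^THv=0$. ∎
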